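# A short proof of strong convergence for a modified forward-backward splitting method in 2-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Kimura and Nakajo for an anchored forward-backward splitting method. The theorem concerns the sum of a maximal monotone operator and an inverse-strongly-monotone operator, assumed to have a zero, in a real 2-uniformly convex and uniformly smooth Banach space. We keep their conditions on the parameters unchanged. The proof consists of one monotonicity inequality, one recursive estimate and one passage to a weak limit. It needs no preliminary bound on the iterates, no lemma of Maingé's type and no distinction between convergent and nonconvergent cases. The same argument applies when uniform smoothness is weakened to uniform Gâteaux differentiability of the norm.

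**Keywords.** Forward-backward splitting method; Halpern iteration; Maximal monotone operator; Inverse-strongly-monotone operator; 2-uniformly convex Banach space.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 49J40.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$ with dual $E^*$. Consider a maximal monotone operator $A\subset E\times E^*$ and, for some $\alpha>0$, an $\alpha$-inverse-strongly-monotone operator $B:C\to E^*$. The latter means that
$$\langle x-x',Bx-Bx'\rangle\ge\alpha\|Bx-Bx'\|^2\qquad(x,x'\in C).$$
The problem is to approximate a point of
$$F=(A+B)^{-1}0=\{z\in C:-Bz\in Az\},$$
which is assumed to be nonempty. Variational inequalities and many convex minimization problems have this form.

In Hilbert spaces, the forward-backward method for this problem goes back to Lions and Mercier [8] and Passty [12], and Gabay [4] proved its weak convergence for constant step sizes in $(0,2\alpha)$. Nakajo, Shimoji and Takahashi [11] obtained strong convergence by adding an anchor in the manner of Halpern [5], under summability conditions on the successive differences of the parameters. For a 2-uniformly convex and uniformly smooth space $E$, Kimura and Nakajo [7] introduced the iteration
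$$x_1\in C,\qquad x_{n+1}=\Pi_CJ^A_{\lambda_n}J^{-1}\bigl(\gamma_nJu+(1-\gamma_n)Jx_n-\lambda_nBx_n\bigr),\tag{1.1}$$
where $u\in E$, $J$ is the duality mapping, $J^A_{\lambda_n}$ is the resolvent and $\Pi_C$ is the generalized projection. They proved that $\{x_n\}$ converges strongly to $\Pi_Fu$ provided that
$$\gamma_n\in(0,1],\qquad\gamma_n\to0,\qquad\sum_{n=1}^\infty\gamma_n=\infty,\qquad0<\inf_n\lambda_n\le\sup_n\lambda_n<2c\alpha,\tag{1.2}$$
where $c$ is the convexity constant of Theorem 2.1 below.

Their proof applies a lemma on nonmonotone real sequences, due to Maingé [9] and taken in the form given in [2], twice. The first application bounds the iterates, and the second shows that their Bregman distances to $\Pi_Fu$ converge. A further argument identifies the limit. Shehu [16] likewise uses Maingé's lemma and two cases for an anchored method of Tseng's type in the same spaces. A lemma of Saejung and Yotkaew [15] is often used to package this case distinction.

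In this paper we prove the theorem of [7] without these tools. Let $y_n$ be the point that is projected onto $C$ in (1.1), let $p=\Pi_Fu$, and let $\phi$ be the Bregman distance of $\|\cdot\|^2$. We show that
$$\phi(p,x_{n+1})\le(1-\gamma_n)\phi(p,x_n)+\gamma_n\Bigl(\phi(p,u)-\bigl[\phi(y_n,u)+\mu_n\|x_n-y_n\|^2\bigr]\Bigr)$$
for certain numbers $\mu_n\to\infty$. The expression in square brackets is a penalized value for the problem of minimizing $\phi(\cdot,u)$ over $F$. As in any penalty method, its lower limit is at least the minimum $\phi(p,u)$, and the theorem follows. Only a subsequence on which the penalized value is bounded has to be examined, and along it the iterates are automatically bounded.

Several ingredients come from earlier work.

- Lemma 3.1 (i) is a variant of an inequality of Monteiro and Svaiter [17, Lemma 2.8 of the arXiv version]. Svaiter used that inequality to prove weak convergence of the forward-backward method in Hilbert spaces. Bùi and Combettes [3] use a related condition with Bregman distances.
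- Lemma 3.1 (ii) is a characterization in the spirit of Minty [10].
- The last step of the main proof is the usual argument for Xu's lemma [20].
- Dividing a negative quadratic term by $\gamma_n$ and keeping it in the error term of the recursion is also a known device. We recall it from work of Y. Yao and coauthors on split problems in Hilbert spaces (see [21] for that line of work), and we have not traced its first appearance.

Our contribution is to combine these with the coercive term $\phi(y_n,u)$, so that boundedness, asymptotic regularity and the identification of the limit no longer need separate proofs.

## 2. Preliminaries

We write $x_n\to x$ for strong convergence and $x_n\rightharpoonup x$ for weak convergence. For a smooth space $E$, the duality mapping $J:E\to E^*$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$, and $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. If $E$ is uniformly smooth, then $J$ is uniformly continuous on bounded sets; see [18].

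The space $E$ is called 2-uniformly convex if its modulus of convexity is bounded below by a positive multiple of $\varepsilon^2$. Such a space is reflexive and strictly convex. The constant in (1.2) comes from the following result of Xu [19].

**Theorem 2.1.** *A smooth Banach space $E$ is 2-uniformly convex if and only if, for some $c>0$,*
$$\|x+y\|^2\ge\|x\|^2+2\langle y,Jx\rangle+c\|y\|^2\qquad(x,y\in E).$$

From now on $E$ is smooth and 2-uniformly convex, and $c$ is any such constant. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$
The function $\phi(\cdot,y)$ is convex and continuous, hence weakly lower semicontinuous. The inequality of Theorem 2.1 can be rewritten as
$$\phi(x,y)\ge c\|x-y\|^2.\tag{2.1}$$
Expanding the definition of $\phi$ gives
$$2\langle y-z,Jx-Jy\rangle=\phi(z,x)-\phi(y,x)-\phi(z,y).\tag{2.2}$$

Let $D\subset E$ be nonempty, closed and convex. The generalized projection $\Pi_Dx$ is the unique minimizer of $\phi(\cdot,x)$ over $D$; see [1, 6]. For $y=\Pi_Dx$ and $z\in D$, the left side of (2.2) is the derivative of $t\mapsto\phi(y+t(z-y),x)$ at $t=0$, so it is nonnegative. Therefore
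$$\phi(z,\Pi_Dx)\le\phi(z,x)\qquad(z\in D).\tag{2.3}$$

The iteration (1.1) is well defined by the following theorem of Rockafellar [14].

**Theorem 2.2.** *Let $E$ be reflexive, strictly convex and smooth, let $A\subset E\times E^*$ be maximal monotone, and let $\lambda>0$. For every $w^*\in E^*$ there is a unique pair $(y,y^*)\in A$ such that $Jy+\lambda y^*=w^*$.*

By the definition of the resolvent, this point $y$ is $J^A_\lambda J^{-1}w^*$.

## 3. Main results

A forward-backward step evaluates $A$ and $B$ at different points. We therefore work with the set
$$G=\{(x,y,r)\in C\times E\times E^*:\ r\in Ay+Bx\}.$$
Note that $z\in F$ if and only if $(z,z,0)\in G$.

**Lemma 3.1.** *Let $C$ be a nonempty closed convex subset of a smooth and 2-uniformly convex Banach space $E$. Let $A\subset E\times E^*$ be maximal monotone, and let $B:C\to E^*$ be $\alpha$-inverse-strongly-monotone with $\alpha>0$.*

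(i) *For all $(x,y,r),(x',y',r')\in G$,*
$$\langle y-y',r-r'\rangle\ge-\frac1{4\alpha}\|(x-y)-(x'-y')\|^2.$$

(ii) *A point $z\in C$ belongs to $F$ if and only if*
$$\langle y-z,r\rangle\ge-\frac1{4\alpha}\|x-y\|^2\quad\text{for all }(x,y,r)\in G.\tag{3.1}$$
*In particular, $F$ is closed and convex.*

(iii) *If $(x_n,y_n,r_n)\in G$, $y_n\rightharpoonup v$, $x_n-y_n\to0$ and $r_n\to0$, then $v\in F$.*

*Proof.* (i) Put $d=(x-y)-(x'-y')$ and $t=\|Bx-Bx'\|$. Since $A$ is monotone and $y-y'=(x-x')-d$,
$$\langle y-y',r-r'\rangle\ge\langle y-y',Bx-Bx'\rangle\ge\alpha t^2-\|d\|t\ge-\frac{\|d\|^2}{4\alpha}.$$

(ii) If $z\in F$, then (3.1) is (i) with $(x',y',r')=(z,z,0)$. Conversely, suppose that $z\in C$ satisfies (3.1). Theorem 2.2 with $\lambda=c\alpha$ and $w^*=Jz-c\alpha Bz$ gives a triple $(z,y,r)\in G$ with $c\alpha r=Jz-Jy$. By (3.1), (2.2) and (2.1),
$$-\frac c4\|z-y\|^2\le\langle y-z,Jz-Jy\rangle=-\frac{\phi(y,z)+\phi(z,y)}2\le-c\|z-y\|^2.$$
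Hence $y=z$ and $r=0$, so $z\in F$. Finally, each inequality in (3.1) is affine and continuous in $z$, so $F$ is closed and convex.

(iii) Since $x_n\rightharpoonup v$ and $C$ is weakly closed, $v\in C$. Apply (i) to an arbitrary $(x,y,r)\in G$ and to $(x_n,y_n,r_n)$. Letting $n\to\infty$ gives (3.1) with $z=v$. $\square$

We can now prove the theorem of Kimura and Nakajo [7, Theorem 3.1].

**Theorem 3.1.** *Let $E$ be a 2-uniformly convex and uniformly smooth Banach space, let $c$ be as in Theorem 2.1, and let $C\subset E$ be nonempty, closed and convex. Let $A\subset E\times E^*$ be maximal monotone, let $B:C\to E^*$ be $\alpha$-inverse-strongly-monotone with $\alpha>0$, and assume that $F=(A+B)^{-1}0\ne\emptyset$. If $\{\gamma_n\}$ and $\{\lambda_n\}$ satisfy (1.2), then, for every $u\in E$ and $x_1\in C$, the sequence defined by (1.1) converges strongly to $\Pi_Fu$.*

*Proof.* By Lemma 3.1 (ii), $p=\Pi_Fu$ is well defined. Put
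$$y_n=J^A_{\lambda_n}J^{-1}\bigl(\gamma_nJu+(1-\gamma_n)Jx_n-\lambda_nBx_n\bigr),$$
so that $x_{n+1}=\Pi_Cy_n$. By the definition of the resolvent, $(x_n,y_n,r_n)\in G$, where
$$\lambda_nr_n=\gamma_n(Ju-Jy_n)+(1-\gamma_n)(Jx_n-Jy_n).\tag{3.2}$$
Using (3.1) with $z=p$, and then (2.2) for each of the two terms in (3.2), we get
$$\begin{aligned}
-\frac{\lambda_n}{2\alpha}\|x_n-y_n\|^2&\le2\langle y_n-p,\lambda_nr_n\rangle\\
&=\gamma_n\bigl(\phi(p,u)-\phi(y_n,u)\bigr)+(1-\gamma_n)\bigl(\phi(p,x_n)-\phi(y_n,x_n)\bigr)-\phi(p,y_n).
\end{aligned}$$
Now $\phi(p,x_{n+1})\le\phi(p,y_n)$ by (2.3), and $\phi(y_n,x_n)\ge c\|x_n-y_n\|^2$ by (2.1). Hence
$$\phi(p,x_{n+1})\le(1-\gamma_n)\phi(p,x_n)+\gamma_n\bigl(\phi(p,u)-\psi_n\bigr),\tag{3.3}$$
where
$$\psi_n=\phi(y_n,u)+\mu_n\|x_n-y_n\|^2,\qquad\mu_n=\frac{2c\alpha-\lambda_n}{2\alpha\gamma_n}-c.$$
By (1.2), $\mu_n\to\infty$. In particular, both terms of $\psi_n$ are nonnegative for large $n$.

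We claim that
$$\ell:=\liminf_{n\to\infty}\psi_n\ge\phi(p,u).\tag{3.4}$$
We may assume that $\ell<\infty$. Choose a subsequence with $\psi_{n_i}\to\ell$. Then $\{y_{n_i}\}$ is bounded by (2.1), and $x_{n_i}-y_{n_i}\to0$ because $\mu_{n_i}\to\infty$. By reflexivity we may also assume that $y_{n_i}\rightharpoonup v$. Since $J$ is uniformly continuous on bounded sets, $\gamma_n\to0$ and $\inf_n\lambda_n>0$, equation (3.2) gives $r_{n_i}\to0$. So $v\in F$ by Lemma 3.1 (iii). The minimality of $p$ and weak lower semicontinuity now yield
$$\phi(p,u)\le\phi(v,u)\le\liminf_{i\to\infty}\phi(y_{n_i},u)\le\ell,$$
which is (3.4).

Let $\varepsilon>0$. By (3.3) and (3.4), there is $N$ such that
$$\phi(p,x_{n+1})-\varepsilon\le(1-\gamma_n)\bigl(\phi(p,x_n)-\varepsilon\bigr)\qquad(n\ge N).$$
By induction,
$$\phi(p,x_{n+1})\le\varepsilon+\phi(p,x_N)\prod_{k=N}^n(1-\gamma_k)\qquad(n\ge N),$$
and the product tends to $0$ because $\sum_k\gamma_k=\infty$. As $\varepsilon$ was arbitrary, $\phi(p,x_n)\to0$. Therefore $x_n\to p$ by (2.1). $\square$

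In a Hilbert space, $J$ is the identity, $c=1$ is admissible, and $\Pi_D$ is the metric projection $P_D$. Thus Theorem 3.1 contains [7, Theorem 3.2].

**Theorem 3.2.** *Let $E$ be a real Hilbert space, and let $C$, $A$, $B$ and $F\neq\emptyset$ be as in Theorem 3.1. If (1.2) holds with $c=1$, then, for every $u\in E$ and $x_1\in C$, the sequence*
$$x_{n+1}=P_CJ^A_{\lambda_n}\bigl(\gamma_nu+(1-\gamma_n)x_n-\lambda_nBx_n\bigr)$$
*converges strongly to $P_Fu$.*

## 4. Deduced results

Let $VI(C,B)$ denote the set of all $z\in C$ such that $\langle x-z,Bz\rangle\ge0$ for every $x\in C$. As in [7, Theorem 4.1], Theorem 3.1 gives a method for this variational inequality.

**Theorem 4.1.** *Let $E$, $C$ and $B$ be as in Theorem 3.1, and assume that $VI(C,B)\ne\emptyset$. If (1.2) holds, then, for every $u\in E$ and $x_1\in C$, the sequence*
$$x_{n+1}=\Pi_CJ^{-1}\bigl(\gamma_nJu+(1-\gamma_n)Jx_n-\lambda_nBx_n\bigr)$$
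*converges strongly to $\Pi_{VI(C,B)}u$.*

*Proof.* Take for $A$ the normal cone operator of $C$, which is maximal monotone [13]. Then $F=VI(C,B)$. The derivation of (2.3) shows that $Jx-J\Pi_Cx\in A\Pi_Cx$ for every $x\in E$. Since the values of $A$ are cones, $J^A_\lambda=\Pi_C$ for all $\lambda>0$, and Theorem 3.1 applies. $\square$

The proof of Theorem 3.1 uses uniform smoothness only to control $r_{n_i}$, and it uses the upper bound on $\lambda_n$ only to obtain $\mu_n\to\infty$. Both assumptions can therefore be relaxed.

Recall that the norm of $E$ is uniformly Gâteaux differentiable if, for each $y$, the limit of $(\|x+ty\|-\|x\|)/t$ as $t\to0$ exists uniformly for $\|x\|=1$. In that case $J$ is norm-to-weak$^*$ uniformly continuous on bounded sets; see [18].

**Theorem 4.2.** *Let $E$ be a 2-uniformly convex Banach space whose norm is uniformly Gâteaux differentiable, and let $c$, $C$, $A$, $B$ and $F\ne\emptyset$ be as in Theorem 3.1. Suppose that $\gamma_n\in(0,1]$ and $\lambda_n\in(0,2c\alpha)$ satisfy*
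$$\inf_n\lambda_n>0,\qquad\frac{\gamma_n}{2c\alpha-\lambda_n}\to0,\qquad\sum_{n=1}^\infty\gamma_n=\infty.$$
*Then, for every $u\in E$ and $x_1\in C$, the sequence defined by (1.1) converges strongly to $\Pi_Fu$.*

*Proof.* We still have $\gamma_n\to0$ and $\mu_n\to\infty$, so only the proof that $v\in F$ needs attention. The passage to the limit in Lemma 3.1 (iii) uses $r_n\to0$ only through $\langle y_n-y,r_n\rangle\to0$ for each $y\in E$. Along the subsequence chosen in the proof of (3.4), $x_n$ and $y_n$ are bounded and $x_n-y_n\to0$. Hence, along that subsequence,
$$\langle y_n-y,Jx_n-Jy_n\rangle=\langle y_n-x_n,Jx_n\rangle+\|x_n\|^2-\|y_n\|^2-\langle y,Jx_n-Jy_n\rangle\to0.$$
Together with (3.2), $\gamma_n\to0$ and $\inf_n\lambda_n>0$, this gives $\langle y_{n_i}-y,r_{n_i}\rangle\to0$, as required. $\square$
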